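# Inexact tensor steps in non-Euclidean norms: convexity and attainable accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a Euclidean norm, the auxiliary problem of a tensor method for convex minimization is convex once the regularization parameter $H$ is a fixed multiple of the Lipschitz constant $L$ of the $p$th derivative. We study other norms, for $p\ge3$. In every norm, we determine the least $H$ at which a single regularizer makes all such models convex. Up to constants depending only on $p$, the ratio $H/L$ is a martingale constant of the norm. For $\ell_q^n$ with $q\ge2$, it is of order $n^{1-2/q}$.

For $q>2$ and $1\le H/L\le n^{1-2/q-\varepsilon}$, we also find the residual to which the auxiliary problem over a box of radius $O(1)$ can be solved in polynomial time. A residual of order $L(L/H)^{2/(q-2)}$ is attained with the power of the norm as regularizer. For $p=3$, a gradient-type method reaches this level at a dimension-free linear rate. Unless $\mathrm{NP}=\mathrm{RP}$, no convex regularizer of the same size improves it by more than a constant factor, even if the regularizer depends on the Hessian.

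**KEYWORDS.** Tensor methods; auxiliary problem; non-Euclidean norms; uniform convexity; complexity bounds

## 1. Introduction

**Motivation.** A tensor method of order $p$ adds a regularizer of order $H\|h\|^{p+1}$ to the Taylor polynomial of the objective and minimizes the sum. Nesterov [12] accepts any point whose residual in this auxiliary problem is at most $\delta$, and relates $\delta$ to the accuracy required in the main problem. This criterion, developed further in [6], is global. It can be met because the model is convex when $H$ is a sufficiently large multiple of $L$ [11]. For $p=3$, it is met at a linear rate by a method based on relative smoothness [2,10].

All norms in [12] are Euclidean. However, the test function used there, a logarithm of a sum of exponentials, has its natural derivative bounds in a maximum norm. This raises the following question.

*In a general norm, to what residual can the auxiliary problem be solved, and how much regularization does this take?*

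For $p\le2$ the Taylor polynomial is itself convex, so we consider $p\ge3$. In Section 2 we determine, for every norm, the amount of regularization needed to make all models convex up to a prescribed defect. One consequence is that a Banach space admits exact convexity with a dimension-free parameter if and only if it has an equivalent norm with modulus of convexity of power type two.

Section 3 treats the $\ell_q$-norms and gives explicit optimal regularizers. For $p=3$ and the maximum norm in $\mathbb R^n$, the Euclidean theory gives $H$ of order $n^2L$. The right order is $nL$.

With less regularization the model may be nonconvex. In Section 4 we show that it can still be minimized down to a residual proportional to its defect. In Section 5 we prove that for $\ell_q^n$, $q>2$, this residual is optimal up to a constant factor, provided that $\mathrm{NP}\ne\mathrm{RP}$ and $1\le H/L\le n^{1-2/q-\varepsilon}$. The reduction never evaluates the regularizer, so it applies to all convex regularizers of a given size.

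The closest earlier work is by Contreras, Guzmán and Martínez-Rubio [5], who develop high-order methods in general norms using approximate critical points of the model. Strong convexity of the squared norm is sufficient for convexity of the model at large $H$. This follows from the argument of [11] (see also [5]), and we do not claim it. Possibly nonconvex Euclidean models are studied in [7,17]. We know of no earlier lower bound valid for all regularizers, nor of a matching trade-off between $H$ and the residual.

The scope of the hardness result should be kept in mind. It concerns the residual criterion in the auxiliary problem, and does not restrict outer methods that use other criteria. It uses box constraints, which the composite setting of [12] allows. It does not cover regularizers that depend on the gradient or on derivatives of order above two.

**Notation and generalities.** Let $\mathbb E$ be a finite-dimensional space with an arbitrary norm $\|\cdot\|$, dual norm $\|\cdot\|_*$ and unit ball $B$. The standard Euclidean norm is written $|\cdot|$. Derivatives are measured by their norms as multilinear forms. Denote by $\mathcal F_p(L)$ the class of convex functions on $\mathbb E$ whose $p$th derivative is Lipschitz continuous with constant $L$.

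We put the current point at the origin and write $P$ for the Taylor polynomial of $f\in\mathcal F_p(L)$ of degree $p$ at this point. Then

$$
\left|D^2(f-P)(h)[z]^2\right|\le \frac{L}{(p-1)!}\|h\|^{p-1}\|z\|^2,\qquad h,z\in\mathbb E. \tag{1}
$$

A *regularizer of size $H$* is a convex function $\rho$ such that

$$
0\le\rho(h)\le H\|h\|^{p+1},\qquad h\in\mathbb E. \tag{2}
$$

The model is $\varphi=P+\rho$. If it is also required to majorize $f$, one can add $\frac{L}{(p+1)!}\|h\|^{p+1}$ to $\rho$. This raises the size by less than $L$ and preserves all convexity estimates below. The auxiliary problem is

$$
\Phi_*=\min_h\{\Phi(h)\overset{\rm def}{=}\varphi(h)+\Psi(h)\}, \tag{3}
$$

where $\Psi$ is closed and convex and $0\in\operatorname{dom}\Psi$. A point $h$ with $\Phi(h)\le\Phi_*+\delta$ is called a *$\delta$-step*.

Since regularizers need not be differentiable, we measure convexity by the *Jensen gap*

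$$
J_w(x,y)=\tfrac12w(x)+\tfrac12w(y)-w\left(\tfrac{x+y}2\right).
$$

For convex $w$, the gap is nonnegative and does not increase when $[x,y]$ is replaced by a subsegment. Indeed, on an interval $[t_1,t_2]$ of a line it equals $\frac12\int\min\{t-t_1,t_2-t\}_+\,dw'(t)$. Whenever a pair $x,y$ is under discussion, we write

$$
r=\max\{\|x\|,\|y\|\}.
$$

## 2. Convexity of the auxiliary problem

**Definition 2.1.** Let $\xi\ge0$. A regularizer $\rho$ is *$\xi$-convexifying* if, for every $f\in\mathcal F_p(L)$,

$$
J_\varphi(x,y)\ge-L\xi\, r^{p+1},\qquad x,y\in\mathbb E. \tag{4}
$$

We denote by $H_p(\mathbb E,\xi)$ the infimum of $H/L$ over all $\xi$-convexifying regularizers of size $H$.

For $\xi=0$, condition (4) says that all models are convex.

A *tree* is a finite random sequence $x_k=x_{k-1}+\sigma_kz_k$, $k=1,\dots,N$. Here $x_0$ is a fixed point, the $\sigma_k$ are independent uniform signs, and $z_k$ is a function of $\sigma_1,\dots,\sigma_{k-1}$. Define

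$$
\Theta(\mathbb E,\xi)=\sup\ \mathsf E\sum_{k=1}^N\left(\|z_k\|^2-\xi\right)_+, \tag{5}
$$

where the supremum is over all trees contained in $B$. The following dual description is a classical device of martingale theory [14]. It is used in [15] to construct regularizers for mirror descent.

**Lemma 2.1.** *The number $\Theta(\mathbb E,\xi)$ is the least $S$ for which there is a function $\psi:B\to[0,S]$ satisfying*

$$
J_\psi(x-z,x+z)\ge\left(\|z\|^2-\xi\right)_+,\qquad x\pm z\in B. \tag{6}
$$

*Proof.* Given such a function, sum (6) along a tree and take expectations. This gives $\Theta(\mathbb E,\xi)\le S$. A multiple of a squared Euclidean norm satisfies (6), so $\Theta(\mathbb E,\xi)$ is finite.

Conversely, let $V(x)$ be the supremum in (5) over trees with $x_0=x$. Joining trees rooted at $x+z$ and $x-z$, we get

$$
V(x)\ge\tfrac12V(x+z)+\tfrac12V(x-z)+\left(\|z\|^2-\xi\right)_+ .
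$$

Hence $\psi=\Theta(\mathbb E,\xi)-V$ has the required properties. ∎

Being bounded and midpoint convex, such a function $\psi$ is convex in the interior of $B$. We now convert it into a regularizer. All our positive results rely on the condition

$$
J_\rho(x,y)\ge4L\left(r^{p-1}\|x-y\|^2-\xi r^{p+1}\right),\qquad x,y\in\mathbb E. \tag{7}
$$

**Lemma 2.2.** *For any $p\ge1$ and $\xi\ge0$, there is a regularizer of size $2^{3p+15}L\,\Theta(\mathbb E,2^{-11}\xi)$ satisfying (7).*

*Proof.* Put $\xi'=2^{-11}\xi$ and $\Theta=\Theta(\mathbb E,\xi')$. Take the corresponding function $\psi$ from Lemma 2.1. For $\|h\|<1$, define

$$
\chi(h)=\max\left\{0,\ \psi(h)+\Theta(8\|h\|-2),\ \Theta(16\|h\|-8)\right\},
$$

and let $\chi(h)=\Theta(16\|h\|-8)$ otherwise. The third entry of the maximum is the largest when $\|h\|\ge\frac78$. So $\chi$ is locally convex, and therefore convex. It vanishes for $\|h\|\le\frac18$ and equals the second entry for $\frac14\le\|h\|\le\frac34$. Also, $\chi(h)\le16\Theta\|h\|$ everywhere. Set

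$$
\rho(h)=2^{10}L\sum_{\lambda\in\{2^j:\ j\in\mathbb Z\}}\lambda^{p+1}\chi(h/\lambda).
$$

The terms with $\lambda\ge8\|h\|$ vanish, and each of the others is at most $16\Theta\|h\|\lambda^p$. Summing the geometric series gives the stated size.

To check (7), assume that $\|x\|=r>0$, and let $y'=x+\frac18(y-x)$. All points of $[x,y']$ have norms between $\frac34r$ and $r$. Choose the power of two $\lambda\in[\frac43r,\frac83r)$. On the segment $[x/\lambda,y'/\lambda]$, the function $\chi$ is the sum of $\psi$ and a convex function. Keeping only this term of the series, we obtain

$$
\begin{aligned}
J_\rho(x,y)\ge J_\rho(x,y')&\overset{(6)}{\ge}2^{10}L\lambda^{p+1}\left(\frac{\|x-y\|^2}{256\lambda^2}-\xi'\right)_+\\
&=4L\lambda^{p-1}\left(\|x-y\|^2-256\,\xi'\lambda^2\right)_+ .
\end{aligned}
$$

Since $\lambda\ge r$ and $256\,\xi'\lambda^2\le\xi r^2$, inequality (7) follows. ∎

**Theorem 2.1.** *For every $p\ge3$ there is a constant $C$, depending only on $p$, such that for all $\mathbb E$ and $\xi\ge0$,*

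$$
\frac1C\,\Theta(\mathbb E,C\xi)-1\ \le\ H_p(\mathbb E,\xi)\ \le\ C\,\Theta(\mathbb E,\xi/C). \tag{8}
$$

*Proof.* By (1) and convexity of $f$, we have $J_P(x,y)\ge-\frac L{16}r^{p-1}\|x-y\|^2$. If $\rho$ satisfies (7), then

$$
J_\varphi(x,y)\ge J_P(x,y)+\tfrac1{64}J_\rho(x,y)\ge-\tfrac{1}{16}L\xi r^{p+1}.
$$

So the upper bound follows from Lemma 2.2.

For the lower bound, let $\rho$ be a $\xi$-convexifying regularizer of size $H$. Fix $e\in\mathbb E$ and $u\in\mathbb E^*$ with $\|e\|=\|u\|_*=\langle u,e\rangle=1$. The projection $\Pi x=x-\langle u,x\rangle e$ has norm at most two.

Let $x\pm z\in B$, and put

$$
h_0=e+\tfrac12\Pi x,\qquad w=\tfrac12\Pi z .
$$

Then $\|h_0\|\le2$, $\|h_0\pm w\|\le2$ and $\|w\|\le1$. Choose $b\in\mathbb E^*$ with $\|b\|_*=1$ and $\langle b,w\rangle=\|w\|$, and let $s=b-\langle b,h_0\rangle u$. The linear map $h\mapsto(\langle u,h\rangle,\langle s,h\rangle)$ into the Euclidean plane has norm at most four. It sends $h_0$ to $(1,0)$ and $h_0\pm w$ to $(1,\pm\|w\|)$.

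Take the function $G$ and the number $\mu$ from Lemma A.1, with $m=1$ and $\eta=\frac12$. Then

$$
f(h)=4^{-(p+1)}L\,G(\langle u,h\rangle,\langle s,h\rangle)
$$

belongs to $\mathcal F_p(L)$. By (A1), its Taylor polynomial satisfies

$$
J_P(h_0-w,h_0+w)\le-cL\|w\|^2,\qquad c=\tfrac12\,4^{-(p+1)}\mu .
$$

Therefore (4) implies

$$
J_\rho(h_0-w,h_0+w)\ge cL\|w\|^2-2^{p+1}L\xi .
$$

This inequality no longer involves $f$, and it holds for all $x\pm z\in B$.

Consider the convex function

$$
\psi(x)=\frac8{cL}\,\rho\left(e+\tfrac12\Pi x\right)+2\langle u,x\rangle^2,\qquad x\in B,
$$

and let $C'=2^{p+4}/c$. Since $z=\langle u,z\rangle e+2w$, we have

$$
J_\psi(x-z,x+z)\ge8\|w\|^2+2\langle u,z\rangle^2-C'\xi\ge\|z\|^2-C'\xi .
$$

The gap is also nonnegative, and $0\le\psi\le C'H/L+2$ on $B$. By Lemma 2.1, $\Theta(\mathbb E,C'\xi)\le C'H/L+2$. As $\Theta$ is nonincreasing in $\xi$, this gives the lower bound in (8). ∎

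To interpret the theorem, recall two results on a Banach space $X$. For $s\ge2$, Pisier [14] proved that $X$ has an equivalent norm with modulus of convexity of power type $s$ if and only if all trees in $X$ satisfy

$$
\sum_k\mathsf E\|z_k\|^s\le\mathrm{const}\cdot\mathsf E\|x_N\|^s. \tag{9}
$$

He also proved that every superreflexive space has this property for some $s$. By James [9], the unit ball of a space that is not superreflexive contains arbitrarily long trees with all $\|z_k\|$ above a fixed positive number.

**Corollary 2.1.** *Let $p\ge3$, and let $\mathbb E$ range over the finite-dimensional subspaces of $X$.*

1. *The numbers $H_p(\mathbb E,0)$ are bounded if and only if $X$ has an equivalent norm with modulus of convexity of power type two.*
2. *The numbers $H_p(\mathbb E,\xi)$ are bounded for each $\xi>0$ if and only if $X$ is superreflexive.*

*Proof.* By Theorem 2.1, we may replace $H_p$ by $\Theta$. Inequality (9) with $s=2$ bounds $\Theta(\mathbb E,0)$. Conversely, if $\Theta(\mathbb E,0)$ is bounded, apply Lemma 2.2 with $p=1$ and sum (7) along a tree. This gives (9) with $s=2$.

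For the second claim, (9) implies $\Theta(\mathbb E,\xi)\le\mathrm{const}\cdot\xi^{-(s-2)/2}$. If $X$ is not superreflexive, the trees of James make $\Theta(\mathbb E,\xi)$ unbounded for small $\xi$. ∎

## 3. Regularizers for $\ell_q$-norms

For $2\le q\le\infty$, put $\theta=1-\frac2q$. Then $\|h\|_q\le|h|\le n^{\theta/2}\|h\|_q$ in $\mathbb R^n$. We use the inequalities of Clarkson [4] and of Ball, Carlen and Lieb [1]:

$$
\begin{aligned}
J_{\|\cdot\|_q^q}(x-z,x+z)&\ge\|z\|_q^q, && 2\le q<\infty,\\
J_{\|\cdot\|_s^2}(x-z,x+z)&\ge(s-1)\|z\|_s^2, && 1<s\le2.
\end{aligned} \tag{10}
$$

In the next lemma, the second entry of each minimum is omitted if $\xi=0$ or $q=\infty$.

**Lemma 3.1.** *Let $n\ge2$, $0\le\xi\le\frac12$ and $2\le q\le\infty$. Then*

$$
\tfrac14\min\left\{n^\theta,(2\xi)^{-\frac{q-2}2}\right\}\le\Theta(\ell_q^n,\xi)\le\min\left\{n^\theta,\xi^{-\frac{q-2}2}\right\},
$$

$$
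\tfrac12\lfloor\log_2n\rfloor\le\Theta(\ell_1^n,\xi)\le4\log_2n .
$$

*Proof.* For the first upper bound, apply Lemma 2.1 to $|x|^2$ and to $\xi^{-(q-2)/2}\|x\|_q^q$. For the first lower bound, let $K$ be the largest integer with $K\le n$ and $K^{-2/q}\ge2\xi$. Take $x_0=0$ and $z_k=K^{-1/q}e_k$, $k\le K$, where $e_k$ are the coordinate vectors. The sum in (5) is then at least $\frac12K^\theta$.

For $\ell_1^n$, take $s=1+1/\log_2n$, so that $\|h\|_s\le\|h\|_1\le2\|h\|_s$. Lemma 2.1 applies to $4\log_2n\cdot\|x\|_s^2$. For the lower bound, start from the uniform probability vector on $2^{\lfloor\log_2n\rfloor}$ coordinates. At each step, move all its mass uniformly to one of the two halves of its support. Every increment has norm one. ∎

By Theorem 2.1, exact convexity therefore requires $1+H/L$ of order $n^{1-2/q}$ in $\ell_q^n$, $q\ge2$, and of order $\ln n$ in $\ell_1^n$. These orders do not depend on $p$. They are attained by simple functions.

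**Lemma 3.2.** *Let $p\ge3$ and $c_p=2^{(p+7)/2}$.*

*(a) Let $\|\cdot\|_0\le\|\cdot\|$ be a norm such that $J_{\|\cdot\|_0^2}(x-z,x+z)\ge\|z\|^2/S$ for all $x,z$. Then*

$$
\rho(h)=c_pLS\left(\|h\|^2+\|h\|_0^2\right)^{\frac{p+1}2} \tag{11}
$$

*has size $2^{p+4}LS$ and satisfies (7) with $\xi=0$.*

*(b) In $\ell_q^n$, $2<q<\infty$, the function $\rho(h)=H\|h\|_q^{p+1}$ satisfies (7) with*

$$
\xi=4\left(c_pq^2L/H\right)^{\frac2{q-2}}. \tag{12}
$$

*(c) In any norm, every regularizer satisfies (7) with $\xi=4$.*

*Proof.* Let $w\ge\|\cdot\|^2$ be convex, and put $\bar w=\frac12(w(x)+w(y))\ge\frac12r^2$. Since $w(\frac{x+y}2)\le\bar w$,

$$
J_{w^{(p+1)/2}}(x,y)\ge\bar w^{\frac{p+1}2}-w\left(\tfrac{x+y}2\right)^{\frac{p+1}2}\ge\left(\tfrac12r^2\right)^{\frac{p-1}2}J_w(x,y). \tag{13}
$$

Taking $w=\|\cdot\|^2+\|\cdot\|_0^2$ proves (a).

For (b), we may assume by homogeneity that $\|x\|=1$ and $\|y\|=1-s\le1$. Put

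$$
a=1-\tfrac s2,\qquad m=\left\|\tfrac{x+y}2\right\|\le a,\qquad \tau=\tfrac12\|x-y\|.
$$

Then $J_{\|\cdot\|^2}(x,y)=\frac14s^2+a^2-m^2\ge\frac14s^2+\frac12(a-m)$. On the other hand,

$$
\tau^q\overset{(10)}{\le}\left[\tfrac12+\tfrac12(1-s)^q-a^q\right]+\left[a^q-m^q\right]\le\tfrac{q(q-1)}8s^2+q(a-m).
$$

Thus $\tau^q\le q^2J_{\|\cdot\|^2}(x,y)$, and (13) gives $J_\rho(x,y)\ge16H\tau^q/(c_pq^2)$. The right-hand side of (7) equals $16L\tau^2-4L\xi$. If $\tau^{q-2}\ge c_pq^2L/H$, it is below our bound for $J_\rho$. Otherwise it is negative.

Finally, (c) follows from $\|x-y\|\le2r$. ∎

For $\ell_q^n$ with $q\ge2$, part (a) applies with $\|h\|_0=n^{-\theta/2}|h|$ and $S=n^\theta$. By comparison, the Euclidean regularizer of [11] has size of order $Ln^{(p+1)\theta/2}$ in this norm. For $\ell_1^n$, we can take $\|\cdot\|_0=\|\cdot\|_s$ with $s=1+1/\log_2n$, and $S=4\log_2n$.

## 4. Inexact steps for a nonconvex model

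Condition (7) allows the model to be nonconvex. Nevertheless, problem (3) can be solved to a residual proportional to $\xi$.

We start with $p=3$. Let $A=\nabla^2f(0)$ and $T(h)=\frac16D^3f(0)[h]^3$. Linearizing the cubic term at a point $x$, we get the convex function

$$
m_x(y)=\Phi(y)-T(y)+T(x)+\langle\nabla T(x),y-x\rangle .
$$

Consider the following scheme, in which $\nu\ge0$ is the accuracy of the convex subproblems.

$$
\boxed{\ \text{Set }h_0=0.\ \text{ For }k\ge0,\text{ find }h_{k+1}\text{ with }\ m_{h_k}(h_{k+1})\le\min_y m_{h_k}(y)+\nu.\ } \tag{14}
$$

Each iteration needs one vector $D^3f(0)[h_k]^2$. The subproblems are regularized second-order steps that differ only in their linear terms.

For differentiable $\rho$ and $\nu=0$, this is method (27) of [12] with scaling function $\frac12\langle Ah,h\rangle+\rho(h)$ and unit step. Linear convergence up to an additive error is familiar for inexact relative smoothness; see [16]. The proof below needs neither differentiability of $\rho$ nor convexity of $\Phi$.

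**Theorem 4.1.** *Let $f\in\mathcal F_3(L)$, let $\rho$ satisfy (7), and let $\operatorname{dom}\Psi\subseteq RB$. Then method (14) satisfies*

$$
\Phi(h_k)-\Phi_*\le2^{-k}\left(\Phi(0)-\Phi_*\right)+8L\xi R^4+3\nu,\qquad k\ge0. \tag{15}
$$

*If $\xi=0$, the term containing $R$ is absent and $\operatorname{dom}\Psi$ may be unbounded.*

*Proof.* All minima below are attained. Indeed, either the domain is bounded, or $\xi=0$ and (7) with $x=0$ gives $\rho(y)\ge8L\|y\|^4$.

As in [11], apply (1) at the points $\pm8h$ and use convexity of $f$. This gives

$$
\left|D^3f(0)[h,z,z]\right|\le\tfrac18\langle Az,z\rangle+4L\|h\|^2\|z\|^2 .
$$

Let $J$ be the Jensen gap of $\frac12\langle Ah,h\rangle+\rho(h)$, and put $\omega=2L\xi R^4$. For $x,y\in\operatorname{dom}\Psi$ and $z=y-x$,

$$
\begin{aligned}
|\Phi(y)-m_x(y)|&=\left|\int_0^1(1-t)\,D^3f(0)[x+tz,z,z]\,dt\right|\\
&\le\tfrac1{16}\langle Az,z\rangle+2Lr^2\|z\|^2\ \overset{(7)}{\le}\ \tfrac12J(x,y)+\omega .
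\end{aligned} \tag{16}
$$

If $u$ minimizes $m_x$ to accuracy $\nu$, comparison with the point $\frac12(u+y)$ shows that

$$
m_x(y)\ge m_x(u)+2J(u,y)-2\nu . \tag{17}
$$

Let $h_*$ be a global minimizer of $\Phi$. Denote

$$
\Delta_k=\Phi(h_k)-\Phi_*,\qquad J_1=J(h_k,h_{k+1}),\qquad J_2=J(h_k,h_*).
$$

Using (16), and then (17) with $y=h_k$, we get

$$
\Phi(h_{k+1})\le m_{h_k}(h_{k+1})+\tfrac12J_1+\omega\le\Phi(h_k)-\tfrac32J_1+\omega+2\nu .
$$

By the first-order optimality condition, $h_*$ is an exact minimizer of $m_{h_*}$. Hence

$$
\Phi(h_k)\ge m_{h_*}(h_k)-\tfrac12J_2-\omega\ge\Phi_*+\tfrac32J_2-\omega .
$$

Adding the resulting bounds for $J_1$ and $J_2$, we obtain

$$
\tfrac32(J_1+J_2)\le2\Delta_k-\Delta_{k+1}+2\omega+2\nu .
$$

Finally,

$$
\Phi(h_{k+1})\le m_{h_k}(h_*)+\nu+\tfrac12J_1+\omega\le\Phi_*+\tfrac12(J_1+J_2)+2\omega+\nu .
$$

The last two inequalities give $\Delta_{k+1}\le\frac12\Delta_k+2\omega+\frac54\nu$, which implies (15). ∎

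For higher orders, the same level of accuracy is reached by a cutting-plane method. By a *box* we mean a product of bounded closed intervals, some of which may be points.

**Theorem 4.2.** *Let $p\ge3$, $f\in\mathcal F_p(L)$, and let $\rho$ satisfy (7). Let $\Psi$ be the indicator of a box $Q\subseteq RB$ in $\mathbb R^n$. Denote by $M$ the product of the diameter of $Q$ and a Lipschitz constant of $\varphi$ on $Q$. For $0<\nu\le M$, the ellipsoid method finds a $\delta$-step with*

$$
\delta=\tfrac14L\xi R^{p+1}+\nu
$$

*in $O\left(n^2\ln\frac{2nM}{\nu}\right)$ iterations.*

*Proof.* Let $x,y\in Q$ and $g\in\partial\rho(x)$. By (1) and convexity of $f$,

$$
P(y)-P(x)-\langle\nabla P(x),y-x\rangle\ge-\tfrac L4r^{p-1}\|x-y\|^2 .
$$

By convexity of $\rho$,

$$
\rho(y)-\rho(x)-\langle g,y-x\rangle\ge2J_\rho(x,y)\ge\tfrac1{16}J_\rho(x,y).
$$

Thus, by (7), the vector $\varphi'(x)=\nabla P(x)+g$ satisfies

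$$
\varphi(y)\ge\varphi(x)+\langle\varphi'(x),y-x\rangle-\tfrac14L\xi R^{p+1}. \tag{18}
$$

Run the ellipsoid method in the affine hull of $Q$, cutting with $\varphi'(x)$ at feasible points. If a cut is zero, (18) already gives the result. Otherwise, after the stated number of iterations, the ellipsoid has smaller volume than the set $h_*+\frac\nu M(Q-h_*)$, where $h_*$ is a global minimizer.

Some point $y$ of this set has then been cut off at a feasible test point $x$, so $\langle\varphi'(x),y-x\rangle\ge0$. Since $\varphi(y)\le\Phi_*+\nu$, inequality (18) shows that $x$ is a $\delta$-step. So is the best feasible test point. ∎

Suppose that $p$ is fixed, the data are rational, and $q$ is a fixed rational number or $\infty$. Then the values and subgradients of the $\ell_q$-regularizers of Section 3 can be computed to any precision in polynomial time. With the usual rounding [8], the method of Theorem 4.2 runs in polynomial time.

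## 5. Accuracy barrier for $\ell_q$-norms

We now show that the residual obtained from (12) cannot be improved. Throughout this section $L=1$, and the exponent $\frac2{q-2}$ is zero for $q=\infty$.

We use the gap version of Max-Cut in graphs of bounded degree [3]. There is a constant $\gamma\in(0,1)$ for which the following problem is NP-hard. Given a graph with $m$ vertices of degree at most three and a number $k$, distinguish whether its maximum cut is at least $k$ or at most $k-\gamma m$.

**Theorem 5.1.** *Fix $p\ge3$ and $q\in(2,\infty]$, rational or infinite. There is a constant $c>0$ with the following property.*

*Let $\varepsilon>0$, and let $H_n$ be rational numbers, computable in time polynomial in $n$, such that $1\le H_n\le n^{\theta-\varepsilon}$. Assign an arbitrary regularizer of size $H_n$ in $\ell_q^n$ to each $n$, each box $Q$ with $0\in Q\subseteq2B$, and each matrix $A\succeq0$.*

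*Suppose that a randomized polynomial-time algorithm does the following. Its input is a rational box $Q$ of this kind and the rational Taylor polynomial of a function $f\in\mathcal F_p(1)$. With probability at least $\frac23$, it returns a $\delta_n$-step with*

$$
\delta_n=c\,H_n^{-\frac2{q-2}},
$$

*for $\Psi$ equal to the indicator of $Q$ and the regularizer assigned to $(n,Q,\nabla^2f(0))$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* We split the variables into $K$ blocks and place a randomly reflected copy of Max-Cut in a random block. We then show that, in at least half of the cases, the regularizer cannot favour other points over the optimal cut by much.

**1. Parameters.** Take $G$, $\pi_i$ and $\mu$ from Lemma A.1 with $\eta=\gamma/12$. Put

$$
\omega=2^{-(p+1)}\mu,\qquad C_1=\frac{192\cdot3^{p+1}}{\omega\gamma},\qquad c=\frac{\omega\gamma}{192}\,C_1^{-\frac2{q-2}} .
$$

Consider a graph with $m$ vertices of degree at most three. Its Laplacian $\Lambda$ satisfies $0\preceq\Lambda\preceq6I$. For $s\in\{\pm1\}^m$, the number $\langle\Lambda s,s\rangle$ is four times the size of the corresponding cut.

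For a given $n$, write $H=H_n$ and choose a power of two $K$ with

$$
(C_1H)^{1/\theta}\le K\le4(C_1H)^{1/\theta}. \tag{19}
$$

Then $K=O(n^{1-\varepsilon})$. So we can choose $n$, polynomial in $m$, with $Km+1\le n$. Choose also rational numbers $a$ and $\kappa$ with

$$
\tfrac12(Km)^{-1/q}\le a\le(Km)^{-1/q},\qquad \tfrac12m^{-\theta}\le\kappa\le m^{-\theta}.
$$

They satisfy

$$
\tfrac18K^{-2/q}\le\kappa a^2m\le1. \tag{20}
$$

Write the first $Km+1$ coordinates of $h$ as $(t,y)$, where $y=(y_1,\dots,y_K)$ and $y_i\in\mathbb R^m$. Define $Q$ by the conditions $t\in[0,1]$ and $y\in[-a,a]^{Km}$, with all remaining coordinates equal to zero. Then $0\in Q\subseteq2B$.

For any regularizer $\rho$ of size $H$, any $h\in Q$, $g\in\partial\rho(h)$ and $u\in B$, we have $\langle g,u\rangle\le\rho(h+u)$. Therefore

$$
\|g\|_*\le3^{p+1}H. \tag{21}
$$

**2. The instance.** Draw $j\in\{1,\dots,K\}$ and $\sigma_1,\dots,\sigma_K\in\{\pm1\}^m$ independently and uniformly. Let $S=\operatorname{diag}(\sigma_j)$, and let $M$ be a matrix with

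$$
M^TM=\tfrac\kappa{12}\,S(\Lambda+6I)S .
$$

Then $|My_j|^2\le\kappa|y_j|^2\le\|y_j\|_q^2$. Define

$$
f(h)=2^{-(p+1)}G(t,My_j)+\omega\left(\kappa|y|^2-|My_j|^2\right)-W\Big(t+\sum_{i\ne j}\langle\sigma_i,y_i\rangle\Big),
$$

where $W$ is specified below. Each of the three terms is convex. The map $h\mapsto(t,My_j)$ into Euclidean space has norm at most $\sqrt2$. Hence $f\in\mathcal F_p(1)$.

The Taylor polynomial $P$ involves $M$ only through $M^TM$. So it is rational and computable in polynomial time. Its quadratic part is

$$
2^{-(p+2)}\pi_0''(0)\,t^2+\omega\kappa|y|^2 .
$$

Thus neither the Hessian nor the box depends on $j$ or on the signs. *The assigned regularizer $\rho$ is therefore the same for all random choices.*

On $Q$, the partial derivatives of the first two terms of $P$ with respect to $t$ and to the coordinates of $y_i$, $i\ne j$, are bounded by an integer $C_2$ depending only on $p$. Let $W=C_2+3^{p+1}H$. By (21), moving a point of $Q$ to $t=1$ and $y_i=a\sigma_i$ for all $i\ne j$ does not increase $\varphi$.

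So any $\delta_n$-step gives a $\delta_n$-step $h(s)$ on the face

$$
t=1,\qquad y_i=a\sigma_i\ \ (i\ne j),\qquad y_j=aSs,\qquad s\in[-1,1]^m .
$$

Since $\langle\Lambda s,s\rangle$ is convex, we can round $s$, one coordinate at a time, to a vector of signs without decreasing this form. Let $\mathrm{cut}$ be the size of the resulting cut. Let $\mathrm{opt}$ be the size of a maximum cut, represented by a fixed vector $s^*$.

**3. The polynomial on the face.** On this face,

$$
|My_j|^2=N(s)\overset{\rm def}{=}\kappa a^2\left(\tfrac12|s|^2+\tfrac1{12}\langle\Lambda s,s\rangle\right)\le N(s^*)\le\kappa a^2m\le1 .
$$

Put $\beta=2^{-(p+1)}(-\pi_1(1)-\mu)$, which is nonnegative by (A1). Then

$$
P(h(s))=\mathrm{const}-\tfrac16\,\omega\kappa a^2\langle\Lambda s,s\rangle-\beta N(s)+E(s),
$$

where $|E(s)|\le\eta\,\omega\kappa a^2m$, again by (A1). Consequently,

$$
P(h(s))-P(h(s^*))\ge\omega\kappa a^2\left[\tfrac23(\mathrm{opt}-\mathrm{cut})-2\eta m\right]. \tag{22}
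$$

**4. The regularizer on the face.** Let $X=h(s^*)$. For each fixed $j$, the point $X$ is uniformly distributed over the vertices of $Q$ with $t=1$. Hence $X$ is independent of $j$.

Fix one subgradient of $\rho$ at each such vertex. Let $g$ be the subgradient at $X$, with blocks $g_1,\dots,g_K$ corresponding to $y$. Every vector in $[-a,a]^{Km}$ has $\ell_q$-norm at most one. Therefore

$$
\sum_{i=1}^Ka\|g_i\|_1\le\|g\|_*\overset{(21)}{\le}3^{p+1}H .
$$

Conditionally on $X$, with probability at least $\frac12$ we have $a\|g_j\|_1\le2\cdot3^{p+1}H/K$. In this event, for all $s\in[-1,1]^m$,

$$
\rho(h(s))-\rho(X)\ge\langle g_j,aS(s-s^*)\rangle\ge-4\cdot3^{p+1}H/K . \tag{23}
$$

**5. Conclusion.** With probability at least $\frac13$, inequality (23) holds and the algorithm succeeds. Then $\varphi(h(s))\le\varphi(X)+\delta_n$. Combining this with (20), (22) and (23), we obtain

$$
\frac{\mathrm{opt}-\mathrm{cut}}m\le3\eta+\frac{12}\omega K^{2/q}\delta_n+\frac{48\cdot3^{p+1}}{\omega}\,HK^{-\theta}.
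$$

By (19), $K^{2/q}\le4(C_1H)^{2/(q-2)}$ and $HK^{-\theta}\le1/C_1$. So each of the three terms is at most $\gamma/4$.

Accept the graph if the computed cut exceeds $k-\gamma m$. This never happens when $\mathrm{opt}\le k-\gamma m$. It happens with probability at least $\frac13$ when $\mathrm{opt}\ge k$. Hence $\mathrm{NP}\subseteq\mathrm{RP}$. ∎

Together with Lemma 3.2 and Theorem 4.2, this answers the question of the introduction for $\ell_q$-norms.

**Corollary 5.1.** *Fix $p\ge3$ and $q\in(2,\infty]$, rational or infinite. Consider problem (3) for $f\in\mathcal F_p(1)$ over boxes $Q\subseteq2B$ in $\ell_q^n$, with rational data. There are constants $c,C>0$, depending only on $p$ and $q$, such that the following holds.*

1. *For $H\ge1$ and $\rho=H\|\cdot\|_q^{p+1}$, a residual of $CH^{-2/(q-2)}$ is attainable in polynomial time.*
2. *For $1\le H\le n^{1-2/q-\varepsilon}$, a residual of $cH^{-2/(q-2)}$ is not attainable in polynomial time with any family of regularizers as in Theorem 5.1, unless $\mathrm{NP}=\mathrm{RP}$.*
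3. *With the regularizer (11), of size $2^{p+4}n^{1-2/q}$, every residual $\delta>0$ is attainable in time polynomial in the input size and $\ln\frac1\delta$.*

**Remark 5.1.** The barrier has a counterpart in Section 4 of [12]. There a smooth convex function with constant $L_1$ is added to a uniformly convex term of degree $q$ with constant $\sigma$. The natural scale of the residual is $(L_1/\sigma^{2/q})^{q/(q-2)}$.

At distance $R$ from the current point, our problem has $L_1\sim LR^{p-1}$ and $\sigma\sim HR^{p+1-q}$. That scale then becomes $LR^{p+1}(L/H)^{2/(q-2)}$. In [12], restarted fast gradient methods pass below it at a polynomial rate. Here the smooth part can have negative curvature, and the same scale is the limit for polynomial-time methods.

## Appendix

**Lemma A.1.** *Let $p\ge3$ and $\eta>0$. There are polynomials $\pi_0,\dots,\pi_{\lfloor p/2\rfloor}$ with rational coefficients for which the following holds. For every $m\ge1$, there is a smooth convex function $G$ on the Euclidean space $\mathbb R\times\mathbb R^m$ with $\|D^{p+1}G\|\le1$ everywhere, whose Taylor polynomial of degree $p$ at the origin is $\sum_i\pi_i(t)|v|^{2i}$. Moreover, $\mu\overset{\rm def}{=}\pi_1(0)>0$ and*

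$$
\pi_1(1)\le-\mu,\qquad\Big|\sum_{i\ge2}\pi_i(1)|v|^{2i}\Big|\le\eta\mu|v|^2\quad\text{for }|v|\le1. \tag{A1}
$$

*Proof.* Let $u(s)=(1+s^2)^{-1/2}$. The derivative $u^{(p-2)}$ is not identically zero and has zero integral over $\mathbb R$. So it is negative on some interval. Choose a rational $b$ in this interval with $\sqrt{1+b^2}$ rational. This is possible because the numbers $\frac12(k-1/k)$, with $k>0$ rational, are dense.

The Taylor polynomial $U$ of $u$ of degree $p-2$ at $b$ has a negative leading coefficient. Hence $U(b+\tau)\le-u(b)$ for some rational $\tau>0$. For positive rational numbers $\alpha$ and $\zeta$, define

$$
G(t,v)=\alpha\sqrt{1+(b+\tau t)^2+\zeta^2|v|^2}.
$$

This function is convex. Expanding it in powers of $|v|^2$ shows that its Taylor polynomial has the stated form, with rational coefficients independent of $m$. Here

$$
\pi_1(t)=\tfrac12\alpha\zeta^2\,U(b+\tau t),
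$$

and each $\pi_i$ is $\alpha\zeta^{2i}$ times a polynomial independent of $\alpha$ and $\zeta$. Thus $\mu>0$ and the first inequality in (A1) holds. The second holds for small $\zeta$.

It remains to bound the derivative. On any line parametrized with unit speed, the function $\sqrt{1+|w|^2}$ has the form $\sqrt{\lambda^2+(s-s_0)^2}$ with $\lambda\ge1$. Its derivative of order $p+1$ in $s$ is therefore bounded by a constant depending only on $p$.

In a Euclidean space, a symmetric multilinear form attains its norm on the diagonal [13, Appendix 1]. So $\|D^{p+1}G\|\le1$ for a sufficiently small $\alpha$ independent of $m$. ∎
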